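# Logarithmic Sample Sizes for Optimization with Hidden Monte Carlo Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimization problems in which each function evaluation runs a Monte Carlo simulation and returns no value if an estimated constraint is violated. The usual rule for resolving a scale $h$ is to use at least $h^{-2}$ samples per evaluation. We assume that the objective and constraints are analytic functions of a sample mean, that the constraints depend on this mean nondegenerately, and that the noise has a bounded density and an exponential moment. We prove that $O(\log(1/h))$ samples per evaluation suffice to find an $h$-optimal, $h$-feasible point of a Lipschitz problem on $[0,1]^n$, and that this order is necessary. At such sample sizes the worst-case total number of samples is $h^{-n-2}$ for one constraint and $h^{-n-4}$ for two or more, up to an arbitrarily small power of $h$. For one constraint we also find the trade-off between sample size and work in testing feasibility, and give a direct search method with logarithmic sample sizes whose accumulation points are Fritz John points with probability one.

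**Keywords** Hidden Constraints, Monte Carlo Simulation, Direct Search, Extrapolation, Oracle Complexity

**Mathematics Subject Classification (2020)** 65C05, 65K05, 90C15, 90C56

## 1 Introduction

This paper is about the size of the Monte Carlo simulation inside a function with hidden constraints. The user of such a function chooses a point $x$ and a sample size $N$. The code draws $N$ samples, tests its estimates of the constraints, and returns either an estimate of the objective or NaN. It does not report the constraint values or say which test failed.

Chen and Kelley [5] studied stencil-based direct search for such functions. They require $Nh^2\to\infty$ as the stencil size $h$ goes to zero, and they point out that this growth soon becomes impractical. We ask how fast $N$ really has to grow.

If the sample averages were visible, one could replace a large run by many small ones. With hidden constraints this fails. Repeating a run of size $N$ gives the probability of passing and the distribution of the outputs that passed. The first depends on the unknown shape of the noise. The second is distorted by selection, which near the boundary shifts the mean by an amount of order $N^{-1/2}$. Repetition removes neither effect.

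Put $\ell=\log(1/h)$, and call the sum of the sample sizes over all calls the *work*. Under the analyticity, nondegeneracy and noise conditions of Assumption 1 we prove the following, for every fixed $\theta>0$.

- Sample sizes $O(\ell)$ suffice to solve a Lipschitz problem on $[0,1]^n$ to accuracy $h$, with any number of hidden constraints. Sample sizes below $\ell/4$ do not suffice, however many calls are made (Theorems 3 and 4).
- The work is $O(h^{-n-2-\theta})$ for one constraint and $O(h^{-n-4-\theta})$ for two or more. At logarithmic sample sizes the exponents $n+2$ and $n+4$ are optimal (Theorems 3 and 4).
- For one constraint, and sample sizes at most $M$ with $M\ge C\ell$, the work needed to decide feasibility with margin $h$ is $h^{-2}\exp(\Theta(\sqrt{\ell^3/M}))$, up to powers of $\ell$ (Theorems 1 and 5).
- For one constraint, a direct search method needs only sample sizes $O(\ell)$ and work $O(h^{-2-\theta})$ per poll point (Theorem 2).

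The idea is to treat $\varepsilon=N^{-1/2}$ as a complex variable. Up to an exponentially small error, the expected output is holomorphic in an annulus. Its principal part measures the nearby constraints. For one constraint, replacing $\varepsilon$ by $-\varepsilon$ exchanges the runs that pass with the runs that fail, so the constant term is free of selection bias.

Direct search for deterministic hidden constraints is treated in [2, 12]. Stochastic direct search methods average repeated evaluations [3], and methods for noisy constraints such as [1, 7] use numerical estimates of the constraint values. In one-bit mean estimation [13] the learner chooses the quantizer, whereas here it is fixed and unknown.

The closest earlier idea is Shimodaira's multiscale bootstrap [17, 18], which builds on [8]. It records how often a statistic falls in a region at several sample sizes and extrapolates to find the signed distance to the boundary. Our feasibility test is an extrapolation of this kind. The aim of that work is an accurate $p$-value, in a Gaussian model or to a fixed asymptotic order. Extrapolation in the inner sample size is also used in nested simulation [9, 14], with growing order in [14], for outputs that are never withheld. Lemma 1 below is a resummed form of the Edgeworth expansion for smooth functions of means [4]. To our knowledge the logarithmic law, the recovery of the censored objective at that sample size, and the work bounds are new.

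We describe the problem in § 1.1 and the simulation in § 1.2. The algorithms and their analysis are in § 2. The examples in § 3 give the lower bounds.

These are complexity results. Some constants come from compactness arguments, and we make no claim about performance at practical tolerances. The gain is in the size of a single run. The total work does not beat the Monte Carlo rate.

### 1.1 Hidden Constraints

The problem is
$$
\min_{x\in\mathcal D}f(x),\qquad \mathcal D=\{x\in X\mid g_i(x)\le0,\ 1\le i\le m\},\tag{1}
$$
where $X\subset R^n$ is known. If $f^*$ is the minimum, an *$h$-solution* is a point $x\in X$ with
$$
f(x)\le f^*+h,\qquad \max_i g_i(x)\le h .
$$
We assume no regularity of $\mathcal D$.

When $m=1$ and $X=R^n$, a feasible $x$ is a *Fritz John point* if either $0\in\partial f(x)$, or $g(x)=0$ and $0\in\mathrm{conv}(\partial f(x)\cup\partial g(x))$. Here $\partial$ is the Clarke subdifferential [6].

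### 1.2 Embedded Monte Carlo Simulations

For each $x$ there is a random vector $Y(x)\in R^d$ with mean $\mu(x)$. A call with arguments $(x,N)$ averages $N$ fresh independent copies of $Y(x)$ to get $\bar Y$, and returns
$$
\tilde f(x,N)=\begin{cases}\Psi(x,\bar Y)&\text{if }\Gamma_i(x,\bar Y)\le0\text{ for all }i,\\ \mathrm{NaN}&\text{otherwise.}\end{cases}\tag{2}
$$
The functions in (1) are $f(x)=\Psi(x,\mu(x))$ and $g_i(x)=\Gamma_i(x,\mu(x))$. The algorithm does not know $\Psi$, $\Gamma_i$, or the law of $Y$. It has *cap* $M$ if every call has $N\le M$. We write $p_N$ for the probability that a call returns a value.

**Assumption 1** *There is $\kappa\ge1$ such that the following hold for all $x\in X$.*

*(a) $Y(x)$ has a density bounded by $\kappa$, and $E\exp(\|Y(x)-\mu(x)\|/\kappa)\le2$.*

*(b) $\Psi(x,\cdot)$ and $\Gamma_i(x,\cdot)$ are Borel functions. Their restrictions to the ball of radius $1/\kappa$ about $\mu(x)$ extend holomorphically to the complex ball, where $|\Psi|\le\kappa$ and $|\Gamma_i-g_i(x)|\le\kappa$.*

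*(c) The matrix with rows $\nabla_y\Gamma_i(x,\mu(x))$, over those $i$ with $|g_i(x)|\le1/\kappa$, has full row rank and singular values at least $1/\kappa$.*

The assumption requires no smoothness in $x$. Part (c) concerns the dependence on the noise and is not a constraint qualification for (1).

Assumption 1 is not comparable with the assumption in [5]. We ask for more structure, but we do not ask that the probability of misclassifying a point go to zero uniformly. In the model (2), $p_N\to1/2$ at a point with one active constraint.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $d,m,\kappa$ and on the fixed parameters in the statement being proved, and the algorithms may use these data. All results are for $h$ below such a constant and for failure probabilities $\beta\in(0,1/2)$. For vectors, $|\cdot|$ is the maximum norm. We clip returned values to $[-\kappa,\kappa]$.

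## 2 Convergence Theory

Until § 2.4 we fix $x$ and drop it from the notation.

Let $I$ be a set of $s\ge0$ indices with $|g_i|\le1/\kappa$, and put $a=(g_i)_{i\in I}$. Let $\Sigma$ be the covariance of $Y$, and let $V$ be centered Gaussian with covariance
$$
\Omega=\big(\nabla\Gamma_i(\mu)^T\Sigma\,\nabla\Gamma_j(\mu)\big)_{i,j\in I}.
$$
By Assumption 1 the eigenvalues of $\Sigma$ and $\Omega$ lie in $[c,C]$. Define
$$
F(b)=Prob(V\le-b),
$$
with $F\equiv1$ if $s=0$. This function is entire. Let $F_j$ be its homogeneous Taylor term of degree $j$.

We will use the following consequence of Lyapunov's central limit theorem and Taylor's theorem.

**(CLT)** Along any sequence of problems satisfying Assumption 1 with the same $d,m,\kappa$, suppose that $N\to\infty$ and $\sqrt N g_i\to b_i\in[-\infty,\infty]$. If some $b_i=+\infty$, then $p_N\to0$. Otherwise $p_N-F(b_I)\to0$, where $I$ indexes the finite limits.

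### 2.1 Analytic Dependence on the Sample Size

Let $\psi$ be either $\Psi$ or the constant $1$. Let $E_N$ be the expectation of the quantity that equals $\psi(\bar Y)$, clipped, on a passing run and zero on a failing run. This quantity is observable, and $E_N=p_N$ when $\psi=1$.

**Lemma 1** *There are constants $c_0\le1\le C_0$ such that for every $S\ge1$ there is a function $H(b,\varepsilon)$, holomorphic for $|b|\le S$ and $|\varepsilon|\le c_0/S$, with these properties.*

*(i) If $\varepsilon=N^{-1/2}\le c_0/S$, $|a|\le S\varepsilon$, and $g_i\le-C_0S\varepsilon$ for $i\notin I$, then*
$$|E_N-H(a/\varepsilon,\varepsilon)|\le C_0e^{-c_0S^2}.$$

*(ii) $|H|\le e^{C_0S^2}$. Moreover $|H|\le C_0S^d$ if $|b|\le1$ and either $\varepsilon$ is real or $|\varepsilon|\le c_0/S^2$.*

*(iii) $|H(b,0)-\psi(\mu)F(b)|\le C_0e^{-c_0S^2}$ for $|b|\le1$.*

*(iv) If $s=1$, then*
$$
H(b,\varepsilon)+H(-b,-\varepsilon)=U(\varepsilon)\tag{3}
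$$
*does not depend on $b$, and $|U(0)-\psi(\mu)|\le C_0e^{-c_0S^2}$. If also $\psi=1$, then $|U(N^{-1/2})-1|\le C_0e^{-c_0S^2}$ whenever $N^{-1/2}\le c_0/S$.*

*Proof* Let $\varphi$ be the characteristic function of $Y-\mu$. We first show that for real $t$,
$$
|\varphi(t)|\le1-c\min(\|t\|^2,1).\tag{4}
$$
With $\vartheta=\arg\varphi(t)$ we have $1-|\varphi(t)|=E[1-\cos(t^T(Y-\mu)-\vartheta)]$. A ball of radius $C$ carries probability at least $3/4$. The part of that ball where the argument of the cosine is within $\tau$ of $2\pi Z$ has volume at most $C\tau(1+1/\|t\|)$. For $\tau=c\min(\|t\|,1)$ this part has probability at most $1/4$, and (4) follows.

Plancherel's theorem gives $\int|\varphi|^2\le C$. The exponential moment shows that $K=\log\varphi$ is holomorphic for $\|t\|\le c$, with $K(t)=-t^T\Sigma t/2+O(\|t\|^3)$. Define
$$
q(z,\varepsilon)=(2\pi)^{-d}\int_{\|t\|\le S}\exp\big(-it^Tz+\varepsilon^{-2}K(\varepsilon t)\big)\,dt .
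$$
For small $c_0$, this function is entire in $z$ and holomorphic for $|\varepsilon|\le c_0/S$, and $\mathrm{Re}\,\varepsilon^{-2}K(\varepsilon t)\le-c\|t\|^2$ in the integral. Therefore
$$
|q(z,\varepsilon)|\le Ce^{C\|\mathrm{Im}\,z\|^2},\qquad q(-z,-\varepsilon)=q(z,\varepsilon).\tag{5}
$$
The identity comes from the substitution $t\to-t$.

If $\varepsilon=N^{-1/2}\le c_0/S$, then (4) gives
$$
\int_{\|t\|>S}|\varphi(\varepsilon t)|^Ndt\le Ce^{-cS^2}+CN^{d/2}e^{-cN}\le Ce^{-cS^2}.
$$
By Fourier inversion, $q(\cdot,\varepsilon)$ is then uniformly within $Ce^{-cS^2}$ of the density of $\sqrt N(\bar Y-\mu)$. Similarly, $q(z,0)$ is within $Ce^{-cS^2}$ of the $\mathcal N(0,\Sigma)$ density when $\|\mathrm{Im}\,z\|\le C$.

Next we straighten the constraints. Number them so that $I=\{1,\dots,s\}$. Complete the functions $\Gamma_i(\mu+y)-g_i$, $i\in I$, to a coordinate system by adding orthonormal coordinates on the orthogonal complement of their gradients. The inverse function theorem and Cauchy's estimates give a holomorphic inverse $\Xi$ on a polydisc of radius $c$. It is real at real points, $\Xi(0)=0$, the derivatives $\Xi'$, $(\Xi')^{-1}$ and $\Xi''$ are bounded by $C$, and
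$$
\Gamma_i(\mu+\Xi(v))=g_i+v_i,\qquad i\in I .
$$
Let $J=\pm\det\Xi'$, with the sign chosen so that $J(0)>0$. Put
$$
w(v,\varepsilon)=\psi(\mu+\Xi(\varepsilon v))\,J(\varepsilon v)\,q\big(\Xi(\varepsilon v)/\varepsilon,\varepsilon\big),
$$
$$
H(b,\varepsilon)=\int_{-S}^{-b_1}\cdots\int_{-S}^{-b_s}\int_{[-S,S]^{d-s}}w(v,\varepsilon)\,dv ,
$$
where the first $s$ integrals are along line segments. Both functions are holomorphic for small $c_0$.

For (i), consider the event $\bar Y-\mu\in\Xi(\varepsilon[-S,S]^d)$. This set contains a ball of radius $cS\varepsilon$ about zero, so by Bernstein's inequality the event fails with probability at most $Ce^{-cS^2}$. On the event, the constraints outside $I$ hold if $C_0$ is large. Constraint $i\in I$ holds exactly when $v_i\le-g_i/\varepsilon$. Changing variables and replacing the density by $q$ gives (i), with error $CS^de^{-cS^2}$.

For (ii), we always have $\|\Xi(\varepsilon v)/\varepsilon\|\le CS$, so (5) gives the first bound. If $|b|\le1$, then $|\mathrm{Im}\,v|\le1$ on the contours. In that case $\mathrm{Im}(\Xi(\varepsilon v)/\varepsilon)$ is bounded for real $\varepsilon$, because $\Xi$ is Lipschitz and real at real points. It is also bounded for $|\varepsilon|\le c_0/S^2$, because $\Xi(\varepsilon v)/\varepsilon=\Xi'(0)v+O(|\varepsilon|S^2)$. This gives the second bound.

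For (iii), $w(v,0)$ is within $Ce^{-cS^2}$ of $\psi(\mu)$ times a Gaussian density whose first $s$ coordinates have the law of $V$. Extending the contours to infinity changes the integral by at most $Ce^{-cS^2}$.

Finally, (5) gives $w(-v,-\varepsilon)=w(v,\varepsilon)$. When $s=1$, the substitution $v\to-v$ turns $H(-b,-\varepsilon)$ into the integral of $w(v,\varepsilon)$ with $v_1$ running from $-b$ to $S$. So (3) holds with $U(\varepsilon)=\int_{[-S,S]^d}w(v,\varepsilon)\,dv$. The estimates for $U$ follow as in (i) and (iii). Decreasing $c_0$ and increasing $C_0$ absorbs the powers of $S$. ∎

### 2.2 Extrapolation

We need to recover a constant term from values at integer sample sizes, with small weights.

**Lemma 2** *There is $C_1$ with the following property. Let $S\ge1$, $\Lambda\ge2$, $N_1\ge C_1S^2$, and*
$$
A=C_1S^6\exp(C_1S^2/\sqrt\Lambda).\tag{6}
$$
*In each case below there are real weights $\alpha_N$, depending only on $S,\Lambda,N_1$, with $\sum|\alpha_N|\le A$.*

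*(a) The weights are supported on integers in $[N_1/2,2\Lambda N_1]$, and*
$$\Big|\sum\alpha_NB(1/N)-B(0)\Big|\le Ae^{-S^2}$$
*for every $B$ that is holomorphic and bounded by $e^{(C_0+1)S^2}$ for $|u|\le4/N_1$.*

*(b) The weights are supported on integers in $[N_1/2,32\Lambda^4N_1]$, and*
$$\Big|\sum\alpha_NG(N^{-1/2})-G_0\Big|\le Ae^{-S^2}$$
*for every $G=\sum_{j\in Z}G_j\varepsilon^j$ that is holomorphic and bounded by $e^{(C_0+1)S^2}$ for*
$$
\frac1{16\Lambda^2\sqrt{N_1}}\le|\varepsilon|\le\frac4{\sqrt{N_1}}.\tag{7}
$$

*Proof* Let $k=\lceil(C_0+2)S^2\rceil$. We first allow real sample sizes.

Let $\xi_0,\dots,\xi_k$ be the zeros of the Chebyshev polynomial $T_{k+1}$, mapped affinely to $[1,\Lambda]$. In the original variable, the Lagrange polynomial for the zero $t_i$ is
$$
\frac1{k+1}\Big(1+2\sum_{j=1}^kT_j(t_i)T_j(t)\Big).
$$
The points $\xi\in[-1,1]$ correspond to $1\le|t|\le1+8/\Lambda$, where $|T_j(t)|\le e^{4j/\sqrt\Lambda}$. So for a polynomial $R$ of degree at most $k$, each value $R(\xi)$ with $\xi\in[-1,1]$ is a linear combination of the $R(\xi_i)$. The total weight is at most $2(k+1)e^{4k/\sqrt\Lambda}$.

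For (a), truncate the Taylor series of $B$ at degree $k$. The error for $|u|\le1/N_1$ is at most $4^{-k}e^{(C_0+1)S^2}\le e^{-S^2}$. Apply the last paragraph with $\xi=\Lambda N_1u$, at $\xi=0$. The sample sizes $1/u$ lie in $[N_1,\Lambda N_1]$.

For (b), let $P$ be the Laurent series of $G$ truncated to $|j|\le k$. Put $\varepsilon_*=1/(2\Lambda\sqrt{N_1})$. The truncation error is at most $e^{-S^2}$ for $\varepsilon_*/(2\Lambda)\le|\varepsilon|\le2\Lambda\varepsilon_*$. There is a polynomial $R$ of degree at most $k$ with
$$
R\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac{P(\varepsilon_*\zeta)+P(\varepsilon_*/\zeta)}2,
\qquad G_0=\frac1\pi\int_0^\pi R(\cos t)\,dt .
$$
So $G_0$ is a combination of the $R(\xi_i)$ with the same bound on the total weight. Each $\xi_i$ corresponds to some $\zeta\in[1,2\Lambda]$. The sample sizes $\varepsilon^{-2}$ therefore lie in $[N_1,16\Lambda^4N_1]$.

It remains to replace a real sample size $\nu\ge N_1$ by integers. We may assume $N_1\ge10k$. Interpolate $B(1/N)$ or $G(N^{-1/2})$ at the points $\lfloor\nu\rfloor+j$, $-k<j\le k$. The function is holomorphic for $|N-\nu|\le\nu/2$. By Hermite's formula, the error at $\nu$ is at most
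$$
\Big(\frac{k}{\nu/2-k}\Big)^{2k}e^{(C_0+1)S^2}\le e^{-S^2}.
$$
Each Lagrange weight has numerator at most $k!^2$ and denominator $(k-j)!\,(k-1+j)!\ge k!\,(k-1)!$. This step thus multiplies the total weight by at most $2k^2$. ∎

A sum $\sum\alpha_NE_N$ is easy to estimate. Draw $N$ with probability proportional to $|\alpha_N|$, make one call, and reweight. By Hoeffding's inequality, accuracy $\tau\le1$ with probability $1-\beta$ takes
$$
O\big(A^2\tau^{-2}\log(1/\beta)\big)\quad\text{calls}.\tag{8}
$$

Define $S(\eta)$ by $e^{-c_0S(\eta)^2}=\eta^5$. For $\eta<\gamma$, we say that $x$ is *$(\eta,\gamma)$-separated* if every $g_i$ satisfies $|g_i|\le\eta$ or $g_i\le-\gamma$. At such a point we take $I=\{i\mid|g_i|\le\eta\}$ and write
$$
G(\varepsilon)=H(a/\varepsilon,\varepsilon)=\sum_{j\in Z}G_j\varepsilon^j .
$$

**Lemma 3** *For $\theta,\gamma\in(0,1)$ there is $\eta_1=\eta_1(\theta,\gamma)>0$ with the following property. Let $x$ be $(\eta_1,\gamma)$-separated, $\eta\le\eta_1$, $S=S(\eta)$, and $\eta^4\le\tau\le1$. Without knowing $I$, one can estimate each of $G_0,G_{-1},G_{-2}$ to within $\tau$, with probability $1-\beta$. The cap is $C\log(1/\eta)$ and the work is $C\eta^{-\theta}\tau^{-2}\log(1/\beta)$.*

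*Proof* Choose a constant $\Lambda$ so large that $A\le C\eta^{-\theta/3}$ in (6). Let $N_1=C_2S^2/\gamma^2$ with $C_2$ large, and require
$$
\eta_1\le\min\{1/\kappa,\ \gamma/(16\Lambda^2\sqrt{C_2})\}.
$$
On the annulus (7) we then have $|a|\le S|\varepsilon|$, $|\varepsilon|\le c_0/S$ and $C_0S|\varepsilon|\le\gamma$.

Apply Lemma 2(b) to $\varepsilon^jG(\varepsilon)$, and use Lemma 1(i) at the integer sample sizes. This gives
$$
\Big|\sum\alpha_NN^{-j/2}E_N-G_{-j}\Big|\le CA\eta^5\le\eta^4/2
$$
if $\eta_1$ is small. Now use (8). ∎

### 2.3 One Hidden Constraint

**Theorem 1** *Let Assumption 1 hold with $m=1$.*

*(a) For every $M\ge C\ell$ there is a test with cap $M$ and work at most*
$$
h^{-2}\ell^{C}\exp\big(C\sqrt{\ell^3/M}\big)\log(1/\beta)\tag{9}
$$
*that returns $\chi\in\{-1,0,1\}$. With probability $1-\beta$, either $\chi=0$ and $|g(x)|<h$, or $\chi=\mathrm{sign}\,g(x)$ and $|g(x)|\ge ch$.*

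*(b) For every $\theta>0$ there is an estimator with cap $C\ell$ and work $Ch^{-2-\theta}\log(1/\beta)$ that is within $h$ of $f(x)$, with probability $1-\beta$, whenever $g(x)\le h$.*

If $M$ is a large enough multiple of $\ell$, the bound (9) is $O(h^{-2-\theta}\log(1/\beta))$. If $M=\ell^3$, it is $h^{-2}\ell^{C}\log(1/\beta)$.

*Proof* (a) Let $\eta_0$ be a small constant. First estimate $p_{N_0}$ to within $0.01$, for a large constant $N_0$. If the estimate $\hat p$ satisfies $|\hat p-1/2|>0.1$, return $\mathrm{sign}(1/2-\hat p)$. By (CLT), this is the sign of $g$, and $|g|\ge c/\sqrt{N_0}$. Otherwise (CLT) gives $|g|\le C/\sqrt{N_0}\le\eta_0$.

We continue in stages $\eta=\eta_0,\eta_0/2,\dots$, each of which starts with $|g|\le\eta$. If $\eta<h$, return $0$. Otherwise take $\psi=1$, $I=\{1\}$, and
$$
S=S(\eta),\qquad N_1=C_2S^2,\qquad \Lambda=\min\{S^4,\ M/(2N_1)\},
$$
with $C_2$ large. If $M/\ell$ is large and $\eta_0$ is small, then $\Lambda$ is large enough that $A\le\eta^{-1/2}$. Also $|g|\sqrt N\le1/2$ for all $N\le2\Lambda N_1$.

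Let $N\in[N_1/2,2\Lambda N_1]$ and $\varepsilon=N^{-1/2}$. By Lemma 1(i) and (iv),
$$
p_N-\tfrac12=\tfrac12\big[H(g/\varepsilon,\varepsilon)-H(-g/\varepsilon,-\varepsilon)\big]+O(\eta^5).
$$
Expand to first order in the first argument, using Lemma 1(ii) for real $\varepsilon$. This gives
$$
\varepsilon(p_N-\tfrac12)=B(\varepsilon^2)+O(S^d\eta^2/\varepsilon),
$$
where
$$
B(\varepsilon^2)=\frac\varepsilon2\big[H(0,\varepsilon)-H(0,-\varepsilon)\big]+\frac g2\big[H_b(0,\varepsilon)+H_b(0,-\varepsilon)\big].
$$
The right side is even in $\varepsilon$. So $B$ is holomorphic for $|u|\le c_0^2/S^2$, and it is bounded by $2e^{C_0S^2}$ there. By Lemma 1(iii), $B(0)=-\lambda g+O(\eta^5)$, where $\lambda=(2\pi\Omega)^{-1/2}$ lies in an interval $[\lambda_-,\lambda_+]$ of positive constants. Lemma 2(a) now gives
$$
-\sum\alpha_NN^{-1/2}(p_N-\tfrac12)=\lambda g+O(S^{d+3}\eta^{3/2}).
$$
For small $\eta_0$ we can therefore compute, by (8), an estimate $r$ with $|r-\lambda g|\le\lambda_-\eta/8$.

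If $|r|>\lambda_-\eta/4$, return $\mathrm{sign}\,r$. The sign is correct, and $|g|\ge\lambda_-\eta/(8\lambda_+)\ge ch$. Otherwise $|g|\le3\eta/8$ and we go to the next stage.

There are $O(\ell)$ stages, and we allow each a failure probability $c\beta/\ell$. Each call has size at most $2\Lambda N_1\le\min(M,C\ell^3)$. Since $S^2/\sqrt\Lambda\le1+C\sqrt{\ell^3/M}$, the bound (9) follows from (6) and (8).

(b) We may assume $\theta<1$. Run the test from (a) at a constant resolution $\eta_*\le\eta_1(\theta,1/2)$. Take $\psi=\Psi$ and $S=S(h)$.

If the test does not return $-1$, then $|g|\le\eta_*$, because $g\le h$. Lemma 3 applies with $I=\{1\}$. By (3), $G(\varepsilon)+G(-\varepsilon)=U(\varepsilon)$. Comparing constant terms gives
$$
2G_0=U(0)=f+O(h^5).
$$

If the test returns $-1$, then $g\le-c\eta_*$. Lemma 3 applies with $\gamma=c\eta_*$ and $I=\emptyset$. Lemma 1(iii) gives $G_0=f+O(h^5)$.

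In both cases it suffices to estimate $G_0$ to within $h/4$. ∎

### 2.4 A Direct Search Method

Let $m=1$ and $X=R^n$, and let $x_0$ be feasible. For $k\ge k_0$, a large constant, put $h_k=2^{-k}$ and $\eta_k=h_k/k$. Let $V_k$ be a $1/k$-net of the unit sphere with $O(k^{n-1})$ elements.

We write `test`$_k$ and `value`$_k$ for the procedures of Theorem 1 with accuracy $\eta_k$, failure probability $8^{-k}$, and cap $C\log(1/\eta_k)$. The output of `value`$_k$ is clipped to $[-\kappa,\kappa]$.

```
extrapolated_search(x_0)
  x = x_0
  for k = k_0, k_0 + 1, ... do
    if test_k(x) = 1 then x = x_0
    f_base = value_k(x)
    repeat
      poll the points y = x + h_k v, v in V_k:
        if test_k(y) = -1, compute f_y = value_k(y)
      if some f_y < f_base - eta_k then x = y; f_base = f_y
    until the poll fails
    x_k = x
  end for
```

The reset to $x_0$ is needed only after an erroneous test.

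**Theorem 2** *Let Assumption 1 hold with $m=1$ and $X=R^n$, let $f$ and $g$ be locally Lipschitz, and let $\theta>0$. At scale $h_k$ the algorithm uses sample sizes $O(\log(1/h_k))$ and work $O(h_k^{-2-\theta})$ per poll point. With probability one, every accumulation point of $\{x_k\}$ is a Fritz John point.*

*Proof* The bounds follow from Theorem 1, applied with $\theta/2$.

At scale $h_k$ there are at most $2\kappa/\eta_k$ moves, and hence $O(k^n2^k)$ uses of the two procedures. Since $\sum k^n2^k8^{-k}<\infty$, the Borel–Cantelli lemma shows that, with probability one, all of them are correct for large $k$. For such $k$ we have $g(x_k)<\eta_k$. Failure of the poll implies, for every $v\in V_k$,
$$
g(x_k+h_kv)>-\eta_k\qquad\text{or}\qquad f(x_k+h_kv)\ge f(x_k)-3\eta_k .
$$

Let $x_k\to x^*$ along a subsequence. Then $g(x^*)\le0$. Given a unit vector $v$, choose $v_k\in V_k$ with $v_k\to v$. One of the two alternatives holds for infinitely many $k$ in the subsequence, and $\eta_k/h_k\to0$. The first alternative gives $g(x^*)=0$ and $g^\circ(x^*;v)\ge0$. The second gives $f^\circ(x^*;v)\ge0$.

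The Clarke derivatives $f^\circ$ and $g^\circ$ are the support functions of $\partial f$ and $\partial g$ [6]. So $0\in\partial f(x^*)$ if $g(x^*)<0$, and $0\in\mathrm{conv}(\partial f(x^*)\cup\partial g(x^*))$ if $g(x^*)=0$. ∎

The use of a joint descent test for $f$ and $g$ to obtain Fritz John points is standard; see, for example, [10].

### 2.5 Several Hidden Constraints

With several constraints, the coefficient $G_{-1}$ can vanish at an infeasible point, because a violation of one constraint is offset by slack in another. We use $G_{-2}$ to detect this. The next lemma is a strict form of the variance reduction for truncated Gaussians in [11].

**Lemma 4** *If $s\ge1$, then $\nabla^2\log F(b)$ is negative definite for all real $b$.*

*Proof* Take $v$ with $v^T\Omega^{-1}v=1$. Write $V=Wv+V'$, where $W=v^T\Omega^{-1}V$ is standard normal and independent of $V'$. Then $F(b+tv)=E[e^{tW-t^2/2};V\le-b]$, so
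$$
v^T\nabla^2\log F(b)\,v=\mathrm{Var}(W\mid V\le-b)-1 .
$$
The conditional density $\rho$ of $W$ is proportional to $\phi(w)\,Prob(V'\le-b-wv)$, where $\phi$ is the standard normal density. The second factor is log-concave [15], is bounded, and tends to zero at one end of the line.

Let $\bar w$ be the mean of $\rho$, and put $\Delta=\rho-\phi(\cdot-\bar w)$. Then $\Delta$ is not zero almost everywhere, and it is orthogonal to $1$ and $w$. Since $\rho/\phi(\cdot-\bar w)$ is log-concave, $\{\Delta\ge0\}$ is an interval. Orthogonality rules out a half-line or the whole line, so the interval has finite endpoints $w_1,w_2$. Hence $\int(w-w_1)(w-w_2)\Delta(w)\,dw<0$, which says that the variance of $\rho$ is less than one. ∎

Since $\Omega$ ranges over a compact set, there are constants $c_*,q_-,q_+>0$ such that
$$
F_0\ge4c_*,\qquad q_-|a|^2\le F_1(a)^2-2F_0F_2(a)\le q_+|a|^2 .\tag{10}
$$

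We also need to discard points with constraints at intermediate distances.

**Lemma 5** *For every $\gamma>0$ there is $\gamma'\in(0,1)$ with the following property. For every $\eta_0\in(0,\gamma')$ there are $\eta'>0$ and a test with constant cap and work $O(\log(1/\beta))$. With probability $1-\beta$, the test accepts $x$ if $x$ is $(\eta',\gamma)$-separated, and rejects $x$ if $x$ is not $(\eta_0,\gamma')$-separated.*

*Proof* We claim that there are $\tau\in(0,c_*)$ and $N_*$ such that the following holds for $N\ge N_*$. If $p_{N'}\ge c_*$ and $|p_{N'}-p_N|\le\tau$ for all $N'\in[N,4N]$, then no $i$ has $1/2\le\sqrt N|g_i|\le1$.

Otherwise take counterexamples with $\tau\to0$ and $N\to\infty$, and pass to a subsequence along which $\sqrt Ng$ and $\Omega$ converge. By (CLT), no coordinate of $\sqrt Ng$ tends to $+\infty$. The finite limits form a vector $b\ne0$ for which $F(tb)$ is constant on $1\le t\le2$. This contradicts Lemma 4.

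By (CLT), we can choose $N_a\ge\max(N_*,2)$ and $\delta>0$ so that $|p_N-F_0|\le\tau/8$ at every $(\eta',\gamma)$-separated point, provided $N\ge N_a$ and $\sqrt N\eta'\le\delta$. Put $\gamma'=N_a^{-1/2}$. Choose a multiple $N_b$ of $4$ with $N_b\ge\max(4N_a,\eta_0^{-2})$, and so large that $\max_ig_i\ge\gamma'$ implies $p_{N_b}<c_*$. Take $\eta'\le\delta/\sqrt{N_b}$.

The test estimates $p_N$ to within $\tau/8$ for every $N\in[N_a,N_b]$. It accepts if the estimates are at least $2c_*$ and lie in an interval of length $\tau/2$.

An $(\eta',\gamma)$-separated point is accepted. At an accepted point, the claim applies for $N_a\le N\le N_b/4$, so no $|g_i|$ lies in $[N_b^{-1/2},\gamma']$. Also no $g_i$ exceeds $\gamma'$. The point is therefore $(\eta_0,\gamma')$-separated. ∎

**Theorem 3** *Let Assumption 1 hold on $X=[0,1]^n$, and let $f$ and the $g_i$ be $L$-Lipschitz. Suppose that (1) has a minimizer $x^*$ at which each $g_i$ is either zero or at most $-\gamma$. For every $\theta>0$ there is an algorithm with cap $C\log(1/h)$ that returns an $h$-solution with probability $1-\beta$. Its work is at most*
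$$
Ch^{-n-2-\theta}\log(1/\beta)\quad\text{if }m=1,\qquad\qquad Ch^{-n-4-\theta}\log(1/\beta)\quad\text{if }m\ge2 .
$$
*The constant $C$ depends only on $n,d,m,\kappa,L,\gamma,\theta$.*

Every feasible Lipschitz problem satisfies the condition on $x^*$ for some $\gamma>0$.

*Proof* We examine the points of a grid and return a retained point with the smallest estimate of $f$. We will show that:

1. every retained point has $\max_ig_i\le h$ and an estimate of $f$ within $h/4$;
2. the grid point $x'$ nearest to $x^*$ is retained.

The grid is fine enough that $f(x')\le f^*+h/2$, so these two facts prove that the output is an $h$-solution. Dividing $\beta$ among all the estimates costs a factor $O(\ell)$. We absorb powers of $\ell$ by running the procedures with a smaller $\theta$.

Let $m=1$. Use a grid of spacing $ch$. Apply Theorem 1 with accuracy $h/4$, retain the points with $\chi\ne1$, and estimate $f$ at them. Fact 1 follows from that theorem. Fact 2 holds because $\chi=1$ requires $g\ge ch$, and we choose the spacing so that $g(x')$ is smaller than this.

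Now let $m\ge2$. Put $h'=h\ell^{-d-2}$ and use a grid of spacing $ch'$. At each point, first run the test of Lemma 5 with $\gamma/2$ in place of $\gamma$ and with a small constant $\eta_0\le\eta_1(\theta,\gamma')$. The point $x'$ passes. Every point that passes is $(\eta_0,\gamma')$-separated, so Lemma 3 applies to it.

We need to identify the Laurent coefficients. Suppose that $|a|\le\eta\le\eta_0$ and $S=S(\eta)$. Write $H(b,\varepsilon)=\sum_{j,r}H_{jr}(b)\varepsilon^r$, with $H_{jr}$ homogeneous of degree $j$. Lemma 1(ii) and Cauchy's estimates give
$$
|H_{jr}(b)|\le C_0S^d|b|^j(S^2/c_0)^r .
$$
For small $\eta_0$, the series for $H(a/\varepsilon,\varepsilon)$ converges when $|a|<|\varepsilon|<c_0/S^2$, and $G_{-j}=\sum_{r\ge0}H_{j+r,r}(a)$. Using Lemma 1(iii) for the term $r=0$, we obtain
$$
G_{-j}=\psi(\mu)F_j(a)+O(S^{d+2}\eta^{j+1}),\qquad j=0,1,2.\tag{11}
$$

Run stages $\eta=\eta_0,\eta_0/2,\dots$ while $\eta>h'$. Each stage starts with $|a|\le\eta$. With $\psi=1$, use Lemma 3 to estimate $G_0,G_{-1},G_{-2}$ to within $c\eta^2$, and form
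$$
Q=\hat G_{-1}^2-2\hat G_0\hat G_{-2}.
$$
By (11), if $c$ and $\eta_0$ are small, then $Q$ is within $q_-\eta^2/16$ of $F_1(a)^2-2F_0F_2(a)$. Discard the point if $Q>q_-\eta^2/8$.

By (10), a surviving point has $|a|^2\le3\eta^2/16$, so $|a|\le\eta/2$ and the next stage can start. A point with $q_+|a|^2\le q_-\eta^2/16$ always survives. Hence $x'$ survives every stage if the grid constant is small. Every retained point has $\max_ig_i\le h'$ and $|a|\le h'$.

At a retained point take $\eta=h'$. Estimate $G_0$ to within $h'$, both for $\psi=\Psi$ and for $\psi=1$. By (11) and $F_0\ge4c_*$, the ratio of the two estimates is
$$
f+O(\ell^{(d+2)/2}h'),
$$
which is within $h/4$ of $f$. This proves both facts. There are $O(h'^{-n})$ grid points, and each stage has work $O(h'^{-4-\theta}\log(1/(h\beta)))$. ∎

## 3 Examples and Lower Bounds

In the examples $\Gamma_i(x,y)=y_i$, and any further constraints are $\Gamma_i\equiv-1$. All of them satisfy Assumption 1 with $d\le2$ and $\kappa=4$. The algorithms may be adaptive and randomized. We use Pinsker's inequality and the chain rule for the Kullback–Leibler divergence.

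### 3.1 Lower Bounds for Optimization

**Theorem 4** *Fix $n$ and $m$. Suppose that an algorithm with cap $M$ returns an $h$-solution, with probability at least $3/4$, for every problem in Theorem 3 with $d\le2$, $\kappa=4$ and $L=\gamma=1$.*

*(a) Then $M\ge\frac14\log(1/h)$, whatever the work.*

*(b) If the work is at most $W$, then $W\ge ch^{-n-2}$.*

*(c) If in addition $m\ge2$, then $W\ge ch^{-n-4}/M$.*

Thus the exponents in Theorem 3 are optimal. With two or more constraints, work $O(h^{-n-2})$ requires $M\ge ch^{-2}$, which is the order of the sample size in [5].

*Proof* (a) Let $\Psi(x,y)=-x_1$ and
$$
Y(x)=x_1-\tfrac12+Z+J .
$$
Here $Z$ is uniform on $[-1/2,1/2]$. Independently, $J=\Delta$ with probability $e^{-4M}$ and $J=0$ otherwise. Consider the two problems with $\Delta=2M$ and $\Delta=4M$. In both,
$$
Ee^{|Y-\mu|/4}\le e^{0.15}(1+e^{-3M})<2 .
$$

Every sample is at least $-1+J$. So a run of size at most $M$ that contains a nonzero $J$ returns NaN in both problems. On all other runs the two problems agree. The outputs therefore have identical laws.

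The minimizers have $x_1^*=1/2-\Delta e^{-4M}$, and an $h$-solution has $|x_1-x_1^*|\le h$. If $M<\ell/4$, the two values of $x_1^*$ differ by $2Me^{-4M}>2h$. The two success probabilities then sum to at most one.

(b) Choose $P\ge ch^{-n}$ points $z\in X$ at mutual distance at least $4h$. For each $z$, let $\Psi=0$ and
$$
g^z(x)=\min(|x-z|,2h),\qquad Y(x)\sim\mathcal N(g^z(x),1).
$$
An $h$-solution satisfies $|x-z|\le h$. As a reference, run the algorithm with $g\equiv2h$, stopping it at work $W$.

A call of size $N$ contributes at most $2Nh^2$ to the divergence between the reference and problem $z$. It contributes nothing unless $|x-z|<2h$, and these balls are disjoint. So the divergences sum to at most $2Wh^2$. By Pinsker's inequality, the average success probability is at most
$$
1/P+\sqrt{Wh^2/P},
$$
which proves (b).

(c) By (b) we may assume $M\le h^{-2}$. Use the same construction with $Y(x)\sim\mathcal N\big((g^z(x),-g^z(x)),\mathrm{Id}\big)$. With $\Phi$ the standard normal distribution function,
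$$
p_N=\Phi(-\sqrt Ng^z)\,\Phi(\sqrt Ng^z)=\tfrac14-O(Nh^2),\qquad c\le p_N\le\tfrac14 .
$$
A call now contributes at most $CN^2h^4\le CNMh^4$ to the divergence. The argument for (b) gives $W\ge cP/(Mh^4)$. ∎

The doubling of the exponent in (c) is the familiar effect of a singular information matrix [16].

### 3.2 The Trade-off for One Constraint

The next example shows that the exponential factor in (9) is necessary. The use of Chebyshev polynomials to construct nearly indistinguishable laws follows the method of [19].

**Theorem 5** *Let $d=m=1$, $\kappa=4$ and $M\ge\ell$. Suppose that a test with cap $M$ and work at most $W$ finds the sign of $g(x)$, with probability at least $3/4$, whenever Assumption 1 holds and $|g(x)|\ge h$. Then*
$$
W\ge ch^{-2}\exp\big(c\sqrt{\ell^3/M}\big).
$$

*Proof* Take $\Psi=0$ and let the law of $Y$ be independent of $x$. The pair $Y\sim\mathcal N(\pm h,1)$ gives $W\ge ch^{-2}$. So we may assume $\ell\le M\le\ell^3$.

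Let $k=\lfloor\ell/30\rfloor$ and $z_M=e^{-\ell/M}\ge1/e$. Define
$$
R(z)=\frac{T_k(2z/z_M-1)}{T_k(2/z_M-1)}=\sum_{j=0}^kr_jz^j,\qquad \omega=\exp\big(-k\sqrt{\ell/M}\big)\ge h^{1/30}.
$$
Then $R(1)=1$. Since $2/z_M-1\ge1+2\ell/M$, the denominator is at least $\frac12(1+2\sqrt{\ell/M})^k\ge1/(2\omega)$. Hence $|R|\le2\omega$ on $[0,z_M]$. The roots of $R$ are positive, so its coefficients alternate in sign, and
$$
\sum|r_j|=|R(-1)|\le13^k\le h^{-1/10}.
$$

For $t\in[-1,1]$, let $Y=Z+J$, where $Z$ is standard normal and $J$ is independent of $Z$. With probability $\sqrt h\,|r_j|$, for $0\le j\le k$, set
$$
J=\pm\sqrt{2j\ell}+t\sigma,\qquad \sigma=\sqrt h\,\mathrm{sign}\,r_j,
$$
using a fair random sign. With the remaining probability set $J=\sigma=0$.

We have $Prob(J\ne0)\le h^{2/5}$ and $|J|\le0.26\ell+1$. So Assumption 1 holds for small $h$. Also $g=EY=thR(1)=th$.

Conditioning on the values of $J$ gives $p_N(t)=E\,\Phi(-(J_1+\dots+J_N)/\sqrt N)$. Therefore
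$$
p_N'(t)=-\sqrt N\,E\Big[\sigma_1\,\phi\Big(\frac{J_1+\dots+J_N}{\sqrt N}\Big)\Big].
$$
Replace $J_2,\dots,J_N$ by zero and drop the term $t\sigma_1$ from $J_1$. Since $E|\sigma_1|\le h^{9/10}$, this changes the expectation by at most $Ch^{9/10}(Nh^{2/5}+h^{1/2})$. What remains is
$$
h\sum_jr_j\,\phi\big(\sqrt{2j\ell/N}\big)=\frac{h\,R(e^{-\ell/N})}{\sqrt{2\pi}} .
$$
For $N\le M\le\ell^3$ we conclude that
$$
|p_N'(t)|\le C\sqrt N\,(h\omega+Nh^{13/10})\le C\sqrt N\,h\omega .
$$
Moreover $|p_N(t)-1/2|\le Nh^{2/5}\le1/4$. So a call of size $N$ contributes at most $CNh^2\omega^2$ to the divergence between $t=1$ and $t=-1$. Pinsker's inequality gives $Wh^2\omega^2\ge c$. ∎

Theorems 1 and 5 locate a second threshold. Feasibility can be tested with work $h^{-2}\ell^{O(1)}$ at cap $\ell^3$, but not at cap $\ell^{3-\delta}$ for any $\delta>0$.

### 3.3 The Role of the Assumptions

Neither condition on the noise can simply be dropped.

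Without a density, let $Y=\tau+1$ with probability $1/2-1/(4M)$ and $Y=\tau-1$ otherwise. The choices $\tau=1/(4M)$ and $\tau=3/(4M)$ give the same value of $p_N$ for every $N\le M$. Their means are $-1/(4M)$ and $1/(4M)$. A feasibility test with margin $h$ then needs $M>1/(4h)$.

If the exponential moment is replaced by a bound on the variance, use the example in Theorem 4(a) with probability $1/(16M^2)$ in place of $e^{-4M}$. The two minimizers differ by $1/(8M)$, so again $M\ge c/h$.

The artificial example in [5] has the form (2) with Gaussian noise and satisfies Assumption 1, if its noise level $N^{-1/2}$ is read as a standard deviation. The water resources example in [5] does not. It resamples historical data and uses a failure count and a conditional value at risk.

We leave two questions open. One is whether the direct search method of § 2.4 extends to several constraints at logarithmic sample sizes. The other is the exact trade-off between cap and work for estimating the censored objective.
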